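# Multiscale Event-Triggered Sampling with Near-Optimal Private Tracking of Linear Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The event-triggered sampler of Le Ny and Hirche has a differential privacy loss proportional to the number of samples it releases, and no accuracy guarantee. We describe a sampler that tests for events on nested time grids and ties all its thresholds and sample perturbations to one hidden random variable. Apart from a one-time charge, it loses privacy only when it releases a sample, and when run without a budget cap its error is bounded uniformly in time for every input. For any linear system with Gaussian noise and unknown initial state, a capped version attains the smallest uniform error possible for a causal $\epsilon$-differentially private mechanism over $T$ periods, up to a factor polynomial in the state dimension and additive terms of order $\rho$ and $\rho\ln T/\epsilon$, where $\rho$ is the adjacency radius. For a standard Gaussian random walk and an error $\alpha$ between $1$ and a small multiple of $\sqrt T$, the privacy loss is $O(\rho T/\alpha^3)$. We prove that the earlier guarantee is larger by a factor of order at least $\ln(T/\alpha^2)$, whatever its tuning.

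**Keywords:** Differential privacy, Event-triggered sampling, Sparse vector technique, State estimation, Fundamental limits.

## 1. INTRODUCTION

Monitoring systems for traffic, buildings and power networks publish signals to which the same individuals contribute for a long time. Under differential privacy (Dwork et al., 2006; Dwork and Roth, 2014), each published value uses part of a finite budget. When a public dynamic model makes most values predictable, the budget should go to the others. This raises two questions: how to detect these values privately, and how small the total cost can be.

Private filters based on additive noise are studied by Le Ny and Pappas (2014), and adaptive subsampling by Fan and Xiong (2014) and Fioretto and Van Hentenryck (2019). The work closest to ours is that of Le Ny and Hirche (2019), who build an event-triggered sampler from the sparse vector technique (Dwork et al., 2009). Their main result, Theorem 5, bounds the privacy loss after $n_s$ releases by

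$$\epsilon=\rho\, n_s(\lambda_\tau+2\lambda_\nu+\lambda_x). \tag{1}$$

Here $\rho$ bounds one individual's influence on each sample, and $\lambda_\tau,\lambda_\nu,\lambda_x$ are the inverse scales of the threshold, test and sample noises. The constants in the sparse vector technique can be improved by keeping one threshold throughout (Lyu et al., 2017), by using several noise levels (Ding et al., 2019), or by using exponential noise (Durfee, 2023; Liu et al., 2024). Its standard error guarantee over $T$ periods remains of order $\rho n_s\ln T/\epsilon$. For arbitrary signals with $n_s$ jumps, a factor $\ln(T/n_s)$ is in fact unavoidable.

We show that a Gaussian dynamic model allows this logarithmic factor to be removed, and that little more can be gained. Theorem 3 replaces (1) by a guarantee for a multiscale sampler, which also bounds the error at all times for all inputs. Theorem 7 tunes the sampler for an arbitrary linear system with Gaussian noise. In particular, with a fixed privacy budget per period and a one-time initial charge, the error stays below a fixed bound forever with high probability. Theorem 10 gives a nearly matching lower bound for all causal mechanisms that are accurate from every initial state, whether or not they subsample. Theorem 13 shows that no tuning of the earlier sampler removes the logarithmic factor from (1).

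Several ingredients are borrowed. Besides the single threshold and the exponential test noise, we use noise that is uniform on a ball of random radius, as in Hardt and Talwar (2010) and Steinke and Ullman (2016). Dyadic time grids are standard in private counting (Dwork et al., 2010). Our thresholds follow the chaining method of Dudley and Fernique, see Talagrand (2014). Jain et al. (2023) balance drift against noise for periodic releases, and exploit causality in lower bounds under a different adjacency relation. Our bound for unstable systems is analogous to data-rate theorems (Tatikonda and Mitter, 2004).

Section 2 formulates the problem. Section 3 presents the sampler and its model-free guarantees. Section 4 chooses its parameters for Gaussian models, and Section 5 contains the lower bounds.

*Notation.* We write $\|\cdot\|$ for the 1-norm on $\mathbb R^n$ and the induced matrix norm, and $\|x\|_\infty=\sup_k\|x_k\|$ for a sequence. The exponential distribution with mean $1/\lambda$ is $\exp(\lambda)$. Time intervals consist of integers. The letters $c,C$ denote positive absolute constants that may change from line to line.

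## 2. PROBLEM STATEMENT

A private signal with values in $\mathbb R^n$ has the public model

$$x_{k+1}=Ax_k+w_k,\qquad k\ge0. \tag{2}$$

Privacy must hold for all sequences, including those that do not follow (2). In Sections 4 and 5, accuracy is evaluated with $w_k$ independent $\mathcal N(0,W)$ vectors, where $W\succeq0$. A *free trajectory* is a sequence of the form $(A^kv)_k$.

### 2.1 Differential Privacy

As in Le Ny and Hirche (2019), two sequences are adjacent if $\|x-x'\|_\infty\le\rho$.

**Definition 1.** A mechanism $M$ is $\epsilon$-differentially private if $\mathbb P(M(x)\in S)\le e^\epsilon\,\mathbb P(M(x')\in S)$ for all adjacent $x,x'$ and all measurable $S$. It has *privacy loss* $\epsilon(\cdot)$ if its output densities with respect to a common measure satisfy $p_x(o)\le e^{\epsilon(o)}p_{x'}(o)$ for all adjacent $x,x'$ and all outputs $o$.

The second notion is the ex post privacy of Ligett et al. (2017). It is the natural reading of (1), since $n_s$ is random. A loss bounded by a constant $\epsilon$ gives $\epsilon$-differential privacy.

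### 2.2 Accuracy Requirement and Approach

A mechanism is *causal* if its estimate $\hat x_k$ is a function of $x_0,\dots,x_k$ and of a random seed independent of the signal. It is *$\alpha$-accurate* over $T$ periods if, under the Gaussian model and for every initial state $x_0$,

$$\mathbb P\Big(\max_{0\le k<T}\|\hat x_k-x_k\|\le\alpha\Big)\ge\frac23 .$$

Let $\alpha^*(T,\epsilon)$ be the infimum of such $\alpha$ over causal $\epsilon$-differentially private mechanisms.

Let $\zeta$ be the solution of (2) with $\zeta_0=0$, and let $r$ be the maximum of $1$ and the spectral radius of $A$. Define

$$\omega(m)=\mathbb E\max_{0\le k<m}\|\zeta_k\|,\qquad 
\Phi=\min_{\substack{1\le m\le T\\ r^{m-1}\le2}}\Big\{\omega(m)+\frac{\rho T}{\epsilon m}\Big\}.$$

Note that $\omega(1)=0$. Theorems 7 and 10 show that for all $A,W,T,\rho,\epsilon$,

$$c\,\Phi-\rho\ \le\ \alpha^*(T,\epsilon)\ \le\ Cn^6\Big(\Phi+\frac{\rho\ln T}{\epsilon}\Big). \tag{3}$$

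The two terms of $\Phi$ are the expected drift over a single block of $m$ periods, and the noise scale needed to release $T/m$ samples. No multiplicative price is paid for detecting events or for controlling all blocks at once.

Such a result has to use the model. Consider the scalar sequences with values $\pm2\alpha$ and $n_s$ sign changes. They lie within $2\alpha$ of zero and require disjoint sets of outputs. The usual packing argument shows that tracking each of them within $\alpha$, with probability $2/3$, requires

$$\epsilon\lceil2\alpha/\rho\rceil\ge\ln\tbinom{T-1}{n_s}-\ln\tfrac32 .$$

The logarithm pays for revealing the exact time of each event. Our sampler reveals most event times only on a coarse grid. Finer grids have higher thresholds, so their more expensive events are rare.

## 3. MULTISCALE EVENT-TRIGGERED SAMPLER

### 3.1 Detecting Events on Nested Grids

Let $\mathcal P_0,\dots,\mathcal P_J$ be partitions of the time axis into finite intervals, called *cells*. Each partition refines the previous one, and $\mathcal P_J$ consists of singletons. Cells at different levels are treated as distinct, even if they are equal as sets. For a cell $I=[t,t+s)$, define the norm

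$$\|v\|_I=\max_{0\le i<s}\|A^iv\| .$$

Each cell has an unpublished state estimate $z_I$ computed from $x_0,\dots,x_t$. We require that $z_I=x_t$ when $s=1$ and that, for some $\Gamma\ge1$,

$$\|z_I(x)-z_I(x')\|_I\le\Gamma\|x-x'\|_\infty . \tag{4}$$

If $\|A\|\le1$, the raw sample $z_I=x_t$ satisfies (4) with $\Gamma=1$. General matrices are treated in Section 4.

Fix positive parameters $\lambda_\tau,\lambda_x,\lambda_0,\dots,\lambda_J$ and thresholds $n/\lambda_x=\theta_0\le\dots\le\theta_J$. The sampler draws $\tau\sim\exp(\lambda_\tau)$ once and keeps it secret. At period $t$ it processes the cells that start at $t$, from coarse to fine. For a cell $I$ of level $j$, it does the following.

(i) It forms a public prediction $\bar x_I$. At level $0$, this is any function of the earlier outputs. At level $j\ge1$, it is $\bar x_I=A^{t-t'}y_{I'}$, where $I'\in\mathcal P_{j-1}$ is the cell containing $I$ and $t'$ is its first period.

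(ii) It draws $\nu_I\sim\exp(\lambda_j)$ and declares an *event* if

$$\|z_I-\bar x_I\|_I+\nu_I>\theta_j+\tau . \tag{5}$$

(iii) On an event, it releases the sample $y_I=z_I+(\theta_0+\tau)\xi_I$, with $\xi_I$ uniform on the unit ball of $\|\cdot\|_I$. Otherwise it outputs $\bot$ and sets $y_I=\bar x_I$.

All random draws are independent. The estimate $\hat x_k$ is $y_I$ for the level-$J$ cell $I=\{k\}$, and is a function of the outputs. For $j\ge1$, put

$$D_I=\|z_I-A^{t-t'}z_{I'}\|_I ,$$

which depends only on the signal.

**Proposition 2.** For every input and every cell $I$ of level $j$, we have $\|y_I-z_I\|_I\le\theta_j+\tau$. If $j\ge1$, an event at $I$ implies $D_I+\nu_I>\theta_j-\theta_{j-1}$.

**Proof.** After an event the distance is at most $\theta_0+\tau$. Otherwise (5) fails, and the bound follows from $\nu_I\ge0$. Since $I\subseteq I'$, we have $\|A^{t-t'}v\|_I\le\|v\|_{I'}$ for all $v$. Hence

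$$\|z_I-\bar x_I\|_I\le D_I+\|z_{I'}-y_{I'}\|_{I'}\le D_I+\theta_{j-1}+\tau .$$

Inserting this in (5) proves the second claim. $\square$

This necessary condition for an event involves neither $\tau$ nor the earlier outputs. It will let us count events without analyzing the feedback loop.

### 3.2 Accounting for the Released Samples

Let $n_j(k)$ be the number of level-$j$ events up to period $k$, and define the accumulated *charge*

$$\Lambda_k=\sum_{j=0}^J n_j(k)\,(2\lambda_j+\lambda_x).$$

Given budgets $0\le Q_0\le Q_1\le\cdots$, the *capped* sampler skips a cell starting at $t$ whenever an event there would raise the charge above $Q_t$. For a skipped cell it outputs $\bot$ and sets $y_I=\bar x_I$.

**Theorem 3.** The following hold with no assumption on the signal.

(a) The outputs of the uncapped sampler up to any period $k$ have privacy loss $\Gamma\rho(\lambda_\tau+\Lambda_k)$. Moreover, $\|\hat x-x\|_\infty\le\theta_J+\tau$.

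(b) The outputs of the capped sampler up to period $k$ are $\Gamma\rho(\lambda_\tau+Q_k)$-differentially private. With the same random draws, the two samplers agree up to period $k$ if the uncapped one has $\Lambda_t\le Q_t$ for all $t\le k$.

**Remark 4.** For $J=0$ the sampler has the architecture of Le Ny and Hirche (2019), and $\Gamma=1$ for every $A$. With $\lambda_0=\lambda_\nu$, the loss (1) becomes $\rho\lambda_\tau+\rho n_s(2\lambda_\nu+\lambda_x)$. The error never exceeds $n/\lambda_x+\tau$, whereas $n/\lambda_x$ is only the mean norm of one of their Laplace perturbations. The additional levels serve to keep the charge small.

**Proof.** The error bound is Proposition 2 at level $J$.

For privacy, fix adjacent $x,x'$, put $\Delta=\Gamma\rho$, and fix an output sequence $o$ up to period $k$. This fixes all predictions $\bar x_I$. For each cell, take as reference measure a unit mass at $\bot$ plus Lebesgue measure on $\mathbb R^n$. Given $\tau=u$, the density $p_x(o\mid u)$ is a product with one factor per cell. We compare it with $p_{x'}(o\mid u+\Delta)$.

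Set $g_I(x,u)=\theta_j+u-\|z_I(x)-\bar x_I\|_I$. By (4),

$$0\le g_I(x',u+\Delta)-g_I(x,u)\le2\Delta . \tag{6}$$

A cell with output $\bot$ contributes $\mathbb P(\nu_I\le g_I)$, which does not decrease when $(x,u)$ is replaced by $(x',u+\Delta)$. A cell with output $y$ contributes

$$\min\{1,e^{-\lambda_jg_I}\}\;\frac{\mathbf 1\{\|y-z_I(x)\|_I\le\theta_0+u\}}{V_I\,(\theta_0+u)^n},$$

where $V_I$ is the volume of the unit ball of $\|\cdot\|_I$. Under the same replacement, the first term decreases by a factor of at most $e^{2\lambda_j\Delta}$, by (6). The indicator does not decrease, by (4). The denominator grows by a factor of at most $(1+\Delta/\theta_0)^n\le e^{\lambda_x\Delta}$. Therefore

$$p_x(o)\le e^{\Delta\Lambda_k}\int_0^\infty p_{x'}(o\mid u+\Delta)\,\lambda_\tau e^{-\lambda_\tau u}\,du\le e^{\Delta(\Lambda_k+\lambda_\tau)}p_{x'}(o).$$

For the capped sampler, the skipped cells are determined by $o$ and contribute the factor $1$ under both inputs. The same bound holds, and now $\Lambda_k\le Q_k$. Finally, the first disagreement between the two samplers can only be an uncapped event at a skipped cell. Such an event takes the uncapped charge above the budget. $\square$

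## 4. COMPLETING THE DESIGN FOR GAUSSIAN MODELS

### 4.1 State Estimates and Grids

Raw samples do not satisfy (4) with a useful constant in general. For a double integrator, a velocity change of $\rho$ produces a position change of order $\rho s$ over $s$ periods. We therefore estimate the state from a past window proportional to the length of the cell. Set $L=n^3$ and $\Gamma=15n^2$.

**Lemma 5.** If $r^{Ls}\le2$, there is a linear map $F_s:(\mathbb R^n)^{Ls}\to\mathbb R^n$ such that, for all $v$ and $x$,

$$F_s(v,Av,\dots,A^{Ls-1}v)=A^{Ls}v,\qquad \max_{0\le i<s}\|A^iF_sx\|\le\Gamma\|x\|_\infty .$$

**Proof.** We use an auxiliary polynomial of a kind familiar from the power sum method (Turán, 1984). Let $\gamma=1-1/n$ and $h(z)=(1-z)\sum_{i=0}^{n^2-1}(\gamma z)^i$. For $|z|=1$,

$$|1-\gamma z|^2=(1-\gamma)^2+\gamma|1-z|^2\ge\tfrac14(1+\gamma)^2|1-z|^2 .$$

Hence $|h|\le\frac2{1+\gamma}(1+\gamma^{n^2})\le(1+1/n)^2$ on the unit circle, and so on the unit disk.

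Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $A^s$, and write

$$P(z)=\prod_{l=1}^n h(\mu_lz)=1+\sum_{i=1}^LP_iz^i .$$

This real polynomial is bounded by $e^2$ on the circle $|z|=r^{-s}$. By Parseval's identity and the Cauchy–Schwarz inequality,

$$\sum_{i=1}^L|P_i|\le e^2r^{Ls}\sqrt L\le15n^{3/2}.$$

The characteristic polynomial of $A^s$ divides $z^LP(1/z)$. By the Cayley–Hamilton theorem, every free trajectory $g$ satisfies $g_k=-\sum_{i=1}^LP_ig_{k-is}$ for $k\ge Ls$. Its largest norm on $[Ls,Ls+s)$ is thus at most $15n^{3/2}$ times its largest norm on $[0,Ls)$.

Every $n$-dimensional subspace of a normed space is the range of a projection of norm at most $\sqrt n$ (Kadec and Snobar, 1971). Apply this to the free trajectories in $((\mathbb R^n)^{Ls},\|\cdot\|_\infty)$. Define $F_sx$ as the value at time $Ls$ of the free trajectory onto which $x$ projects. $\square$

Fix an integer $m\ge1$ with $r^{m-1}\le2$. If $m<16L$, put $m_0=1$. Otherwise let $m_0$ be the largest power of two with $8Lm_0\le m$. In both cases $m/(16L)\le m_0\le m$. Define

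$$m_j=\max\{1,\;2^{-2^j}m_{j-1}\},\qquad j\ge1,$$

and let $J\ge0$ be the first index with $m_J=1$.

An interval $[t,t+s)$ is dyadic if $s$ is a power of two dividing $t$. Call it *admissible* if in addition $s=1$ or $t\ge Ls$. Let $\mathcal P_j$ consist of the maximal admissible intervals of length at most $m_j$. Dyadic subintervals of admissible intervals are admissible, so these partitions are nested. For a cell of length $s>1$ we have $r^{Ls}\le2$, and we take

$$z_I=F_s(x_{t-Ls},\dots,x_{t-1}).$$

Then (4) holds by Lemma 5.

For $T\ge m$, let $N$ be the number of level-0 cells starting before $T$. At most $\lceil T/m_0\rceil$ of them have length $m_0$. A cell of length $s<m_0$ has an inadmissible dyadic parent, which starts before $2Ls$, so there are at most $2L$ cells of each such length. Thus

$$N\le32LT/m+2L\log_2m . \tag{7}$$

Each level-0 cell contains at most $m_0/m_j\le4^{2^j}$ cells of level $j$.

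### 4.2 Thresholds and Performance

Let $\sigma(k)$ be the sum of the standard deviations of the $n$ coordinates of $\zeta_k$. Each of these is nondecreasing in $k$. Put

$$\ell_j=2Lm_j,\qquad \delta_j=24\,\Gamma\sqrt{n2^j}\;\sigma(\ell_{j-1}).$$

**Lemma 6.** Under the Gaussian model, $D_I$ does not depend on $x_0$, and $\mathbb P(D_I>\delta_j)\le e^{-3\cdot2^j}$ for every cell of level $j\ge1$. Moreover, $\sum_{j=1}^J\delta_j\le Cn^{7/2}\omega(m)$.

**Proof.** There is nothing to prove if $J=0$, so assume $J\ge1$.

*The tail bound.* For a cell $I=[t,t+s)$ and $k\in I$, let $e^I_k=A^{k-t}z_I-x_k$. This is zero if $s=1$. Otherwise it is a linear function of the signal on $[t-Ls,t+s)$, of norm at most $\Gamma+1\le2\Gamma$, that vanishes on free trajectories. We may therefore replace the signal on this window by its response to the noise entering from time $t-Ls$ on. That response is distributed as $(\zeta_i)_{i<(L+1)s}$.

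For $\phi\in[-1,1]^n$, the variable $\phi^Te^I_k$ is then distributed as $\sum_i\phi_i^T\zeta_i$, for vectors $\phi_i$ with $\sum_i\max_l|\phi_{i,l}|\le2\Gamma$. Its standard deviation is at most $2\Gamma\sigma(2Ls)$.

Now let $I$ have level $j\ge1$, and put $v=z_I-A^{t-t'}z_{I'}$. Since $A^{k-t}v=e_k^I-e_k^{I'}$ for $k\in I$, the vector $v$ is centered Gaussian and does not depend on $x_0$. The dual unit ball of $\|\cdot\|_I$ is the convex hull of the functionals $\phi^TA^{k-t}$. Every functional in this ball therefore has standard deviation at most $S=4\Gamma\sigma(\ell_{j-1})$ at $v$.

If $S=0$, then $D_I=0$ almost surely. Otherwise take a $\frac12$-net of the dual ball with at most $5^n$ elements. Then $D_I$ is at most twice the maximum over the net, so

$$\mathbb P(D_I>\delta_j)\le5^ne^{-\delta_j^2/(8S^2)}=5^ne^{-4.5\,n2^j}\le e^{-3\cdot2^j}.$$

*The sum.* This is Fernique's comparison with a tree. Let $X_k$ be one coordinate of $\zeta_k$, with variance $V(k)$. The noise entering between two times is independent of the past, so

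$$\mathbb E(X_k-X_{k'})^2\ge V(|k-k'|). \tag{8}$$

Put $K_0=2$ and $K_j=\ell_{j-1}/(2\ell_j)=2^{2^j-1}$ for $1\le j<J$. To each string $i=(i_0,\dots,i_{J-1})$ with $0\le i_j<K_j$, assign the time $k(i)=2\sum_ji_j\ell_j$. By telescoping, $2\sum_{l>j}(K_l-1)\ell_l\le\ell_j$. Hence $k(i)\le3\ell_0<m$, and strings that first differ in position $j$ have times at least $\ell_j$ apart.

Define $a_j\ge0$ by $2\sum_{l=j}^{J-1}a_l^2=V(\ell_j)$. Let $Y_i=\sum_ja_jG_{i_0,\dots,i_j}$, where the $G$'s are independent standard normal variables. For strings that first differ in position $j$, (8) gives

$$\mathbb E(Y_i-Y_{i'})^2=V(\ell_j)\le\mathbb E(X_{k(i)}-X_{k(i')})^2 .$$

By the Sudakov–Fernique inequality (Vershynin, 2018), this comparison of increments between centered Gaussian families implies $\mathbb E\max_iY_i\le\mathbb E\max_iX_{k(i)}\le\omega(m)$.

Choosing the digits greedily shows that

$$\mathbb E\max_iY_i\ge c\sum_ja_j\sqrt{\ln K_j}\ge c\sum_j2^{j/2}a_j .$$

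Since $\sqrt{V(\ell_j)}\le\sqrt2\sum_{l\ge j}a_l$, we obtain

$$\sum_{j<J}2^{j/2}\sqrt{V(\ell_j)}\le C\sum_{l<J}2^{l/2}a_l\le C\omega(m).$$

Summing over the $n$ coordinates proves the claim. $\square$

The remaining parameters depend on one scale $a>0$:

$$\lambda_x=\frac na,\qquad\lambda_j=\frac{3\cdot4^j}a,\qquad\theta_0=a,\qquad\theta_j=\theta_{j-1}+\delta_j+a2^{-j}. \tag{9}$$

**Theorem 7.** Assume the Gaussian model, and let $m\ge1$ satisfy $r^{m-1}\le2$.

(a) For every $T\ge m$ and $\epsilon>0$, the capped sampler can be tuned so that, over $T$ periods, it is $\epsilon$-differentially private, releases at most $Cn^3(T/m+\ln m)$ samples, and is $\alpha$-accurate with

$$\alpha=Cn^6\Big(\omega(m)+\frac\rho\epsilon\Big(\frac Tm+\ln m\Big)\Big).$$

(b) For every $\kappa>0$ and $\beta\in(0,1)$, there are a tuning and a finite $\epsilon_0$, depending on $A,W,\rho,m,\kappa,\beta$, with the following properties. For all $k$, the outputs up to period $k$ are $(\epsilon_0+\kappa k)$-differentially private. For every $x_0$, with probability at least $1-\beta$,

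$$\sup_{k\ge0}\|\hat x_k-x_k\|\le Cn^6\Big(\omega(m)+\frac\rho{\kappa m}\Big).$$

**Proof.** Consider first the uncapped sampler with parameters (9). If $\tau\le a$, Theorem 3 and Lemma 6 give

$$\|\hat x-x\|_\infty\le3a+Cn^{7/2}\omega(m). \tag{10}$$

Let $U_I=1$ at level $0$, and let

$$U_I=\mathbf 1\{D_I>\delta_j\}+\mathbf 1\{\nu_I>a2^{-j}\}$$

at level $j\ge1$. By Proposition 2, $U_I$ dominates the indicator of an event at $I$. For $j\ge1$ we have $\mathbb EU_I\le2e^{-3\cdot2^j}$.

Let $R_i$ be the sum of $(2\lambda_j+\lambda_x)U_I$ over the cells of all levels contained in the $i$th level-0 cell. It bounds the charge incurred there and does not depend on $x_0$. Since $4e^{-3}<1/5$,

$$\mathbb ER_i\le\frac1a\Big(6+n+2\sum_{j\ge1}(6\cdot4^j+n)\,5^{-2^j}\Big)\le\frac{10n}a . \tag{11}$$

For (a), take $\lambda_\tau=Q_k=Q:=\epsilon/(2\Gamma\rho)$ and $a=60nN/Q$. Privacy follows from Theorem 3(b). Each event has charge at least $n/a$, so the capped sampler releases at most $60N$ samples. By (11) and Markov's inequality, the uncapped charge over $T$ periods exceeds $Q$ with probability at most $1/6$. Also $\mathbb P(\tau>a)=e^{-60nN}\le1/6$. Outside these two events, the two samplers agree and (10) holds. It remains to insert (7) in $a=120n\Gamma\rho N/\epsilon$.

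For (b), take $a=11n\Gamma\rho/(\kappa m_0)$ and $\lambda_\tau=\ln(2/\beta)/a$. From time $Lm_0$ on, all level-0 cells have length $m_0$ and are subdivided in the same way. The corresponding $R_i$ are bounded and stationary. They are also finitely dependent, since each involves only the noises in a window of fixed length. By the strong law of large numbers and (11),

$$\sup_{k\ge0}\Big(\Lambda_k-\frac{11nk}{am_0}\Big)$$

is bounded by an almost surely finite random variable that does not depend on $x_0$. Choose $Q_0\ge0$ so that this variable exceeds $Q_0$ with probability at most $\beta/2$, and set

$$Q_k=Q_0+\frac{11nk}{am_0}=Q_0+\frac{\kappa k}{\Gamma\rho}.$$

Theorem 3(b) gives privacy with $\epsilon_0=\Gamma\rho(\lambda_\tau+Q_0)$. With probability at least $1-\beta$, the two samplers agree forever and $\tau\le a$, so (10) applies. $\square$

**Remark 8.** If $\sup_k\|A^k\|<\infty$, we can take this supremum as $\Gamma$, use the raw samples $z_I=x_t$, and declare all dyadic intervals admissible. The error $e_k^I$ is then a linear function of the signal on $I$, of norm at most $2\Gamma$, that vanishes on free trajectories. The proofs apply unchanged, with $N=\lceil T/m_0\rceil$. The terms $\ln m$ disappear from Theorem 7(a), and the constants depend only on $n$ and $\Gamma$.

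## 5. LIMITS OF CAUSAL MECHANISMS

### 5.1 A Lower Bound for All Mechanisms

The lower bound hides independent random signs from the mechanism until it is too late to use them. The next lemma extracts such signs from the process noise. Given $q$, *block* $b$ is the interval $[bq,(b+1)q)$.

**Lemma 9.** Let $\omega(q)>2\alpha>0$. A signal from the Gaussian model can be represented as $x=x^\circ+\sum_{b\ge0}\chi_bh^b$, where $x^\circ$, the sequences $h^b$ and the uniform signs $\chi_b$ are all independent, and $h^b$ vanishes before block $b$. Each block is *active*, meaning that

$$\alpha<H_b:=\max_{k\in\text{block }b}\|h^b_k\|\le48\alpha ,$$

with probability at least $1/20$.

**Proof.** Put $\vartheta=2\alpha/\omega(q)<1$. On block $b$, write $w_k=\sqrt{1-\vartheta^2}\,w_k'+\vartheta\chi_bw_k''$, where $w',w''$ are independent copies of the noise. Let $h^b$ be the response to the inputs $\vartheta w''_k$ of block $b$. Let $x^\circ$ be the response to $x_0$ and $\sqrt{1-\vartheta^2}\,w'$. Then $\mathbb EH_b=2\alpha$.

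The variable $H_b$ is a maximum of absolute values of linear forms in a standard Gaussian vector. Each form has standard deviation at most $\sqrt{\pi/2}\,\mathbb EH_b$, and this also bounds the Lipschitz constant of $H_b$. The Gaussian Poincaré inequality gives $\mathbb EH_b^2\le(1+\pi/2)(\mathbb EH_b)^2$. By the Paley–Zygmund and Markov inequalities, the block is active with probability at least $\frac1{4+2\pi}-\frac1{24}>\frac1{20}$. $\square$

**Theorem 10.** Under the Gaussian model, $\alpha^*(T,\epsilon)+\rho\ge c\,\Phi$ for all $A,W,T,\rho,\epsilon$.

**Proof.** Take a causal, $\epsilon$-differentially private, $\alpha'$-accurate mechanism. Put $\alpha=\alpha'+\rho$ and $\eta=\epsilon\alpha/\rho$. Two inputs at distance at most $K\alpha$ are joined by at most $(K+1)\alpha/\rho$ adjacent steps, so their output probabilities differ by a factor of at most $e^{(K+1)\eta}$.

Apply this first to $\hat x_0$, for two initial states at distance $3\alpha$. It gives $\frac23\le\frac13e^{4\eta}$, that is,

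$$\eta\ge\tfrac14\ln2 . \tag{12}$$

Next, let $(x,x')$ be a random pair, independent of the seed, with $\|x-x'\|_\infty\le K\alpha$. Suppose that $x$ follows the model with an initial state independent of the noise. Conditioning on the pair shows that the output $\hat x'$ on input $x'$ satisfies

$$\mathbb P\Big(\max_{k<T}\|\hat x'_k-x_k\|\le\alpha\Big)\ge\tfrac23e^{-(K+1)\eta}. \tag{13}$$

*Signs in the noise.* Suppose that $\omega(q)>2\alpha$, and let $B=\lfloor T/q\rfloor$. In the representation of Lemma 9, set $x'_k=x_k-\chi_bh_k^b$ if $k$ lies in an active block $b$, and $x'_k=x_k$ otherwise. Then (13) applies with $K=48$.

Condition on the seed, on $x^\circ$ and on all $h^b$. Through the end of an active block $b$, the input $x'$, and hence $\hat x'$, depends only on $\chi_0,\dots,\chi_{b-1}$. Since $H_b>\alpha$, at most one value of $\chi_b$ puts $x$ within $\alpha$ of $\hat x'$ on this block. Success on the earlier blocks does not depend on $\chi_b$. Each active block therefore halves the conditional probability of success.

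Blocks are active independently, so the left side of (13) is at most $(1-1/40)^B$. Thus $B/40\le49\eta+\ln\frac32$. Together with (12), this gives

$$T/q\le C\eta . \tag{14}$$

*Signs in the initial state.* Suppose there are times $t_0<\dots<t_{B-1}<T$ and free trajectories $g^0,\dots,g^{B-1}$ with

$$\|g^b_{t_b}\|=1,\qquad\|g^b_k\|\le4^{i-b}\quad\text{whenever }i\le b\text{ and }k\le t_i. \tag{15}$$

With independent uniform signs $\chi_b$, define

$$x_k=\zeta_k+3\alpha\sum_b\chi_bg_k^b,\qquad x'_k=\zeta_k+3\alpha\sum_{b:\,t_b<k}\chi_bg_k^b .$$

Then $x$ follows the model, and (15) gives $\|x-x'\|_\infty\le4\alpha$.

At $k=t_b$, the terms with index greater than $b$ have total norm at most $\alpha$. Hence $\|\hat x'_k-x_k\|\le\alpha$ implies

$$\|\hat x'_k-x'_k-3\alpha\chi_bg^b_k\|\le2\alpha .$$

Given $\zeta$ and the seed, $\hat x'_k-x'_k$ depends only on $\chi_0,\dots,\chi_{b-1}$, and the inequality holds for at most one value of $\chi_b$. All $B$ such inequalities hold with probability at most $2^{-B}$. By (12) and (13),

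$$B\le C\eta . \tag{16}$$

*Conclusion.* Let $m\le T$ be the largest integer with $r^{m-1}\le2$ and $\omega(m)\le2\alpha$. It exists because $m=1$ qualifies. We claim that $T/m\le C\eta$.

If $m=T$, use (12). If $m<T$ and $\omega(m+1)>2\alpha$, use (14) with $q=m+1$. In the remaining case $r^m>2$. Take a complex eigenpair $Av=\mu v$ with $|\mu|=r$, scaled so that

$$\|\operatorname{Re}v\|=\max_{|z|=1}\|\operatorname{Re}(zv)\|=1 .$$

Then $t_b=2mb$ and $g_k^b=\operatorname{Re}(\mu^{k-t_b}v)$ satisfy (15) with $B=\lceil T/(2m)\rceil$, and (16) proves the claim.

Finally, $\Phi\le\omega(m)+\alpha T/(\eta m)\le C\alpha$. $\square$

**Remark 11.** The additive logarithm in (3) cannot be dropped for all systems. Take $A=\begin{bmatrix}1&1\\0&1\end{bmatrix}$ and $W=0$, so that $\Phi=\rho/\epsilon$. The times $t_b=4^b-1$ and the trajectories $g_k^b=4^{-b}(k,1)^T$ satisfy (15). Hence (16) gives $\alpha^*+\rho\ge c\rho\ln T/\epsilon$.

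**Corollary 12.** Fix $A$, $W\succ0$ and $\rho$ in the Gaussian model. Let $\epsilon\ge1$, and let $u=\rho T/\epsilon$ be sufficiently large. Up to factors depending only on $A,W,\rho$, the optimal error $\alpha^*(T,\epsilon)$ is

- $\sqrt{\ln u}$ if the spectral radius of $A$ is less than $1$;
- $u^{(2d-1)/(2d+1)}$ if it equals $1$, where $d$ is the size of the largest Jordan block on the unit circle;
- $u$ if it exceeds $1$.

The multiscale sampler attains each of these orders.

**Proof.** In the first case, the variances of $\zeta_k$ are bounded above, and those of its increments are bounded below by (8). The Gaussian maximal inequality and Sudakov's minoration give $\omega(m)\asymp\sqrt{\ln m}$ for $m\ge2$. Apply Theorem 10, and Remark 8 with $m=\min\{T,\lceil u\rceil\}$.

In the second case, $\omega(m)\asymp m^{d-1/2}$ for $m\ge2$. The lower bound follows from $\mathbb E\|\zeta_{m-1}\|\asymp(\sum_{i<m-1}\|A^i\|^2)^{1/2}$. For the upper bound, multiply the coordinates of a Jordan block with eigenvalue $\mu$, $|\mu|=1$, by $\mu^{-k}$. The last coordinate becomes a martingale, and each other one a martingale plus $\mu^{-1}$ times the running sum of the next coordinate. Doob's inequality and induction give $O(m^{d-1/2})$, and the stable part contributes $O(\sqrt{\ln m})$. Apply Theorem 10, and Theorem 7(a) with $m=\lceil u^{2/(2d+1)}\rceil$. For large $u$ we have $m\ln m\le u/\rho\le T$, so the term $\ln m$ is absorbed.

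In the third case, $r^{m-1}\le2$ bounds $m$, so $\Phi\asymp u$. Apply Theorem 10, and Theorem 7(a) with $m=1$. $\square$

For the double integrator simulated by Le Ny and Hirche (2019), driven by Gaussian noise, the optimal error is thus of order $(\rho T/\epsilon)^{3/5}$ in this regime.

### 5.2 Comparison with the Earlier Sampler

Let $\lambda=\lambda_\tau+2\lambda_\nu+\lambda_x$. The sampler behind (1) restarts its detector with a fresh threshold after each release. Its output density is therefore a product over *episodes*, each of which ends with a release, except possibly the last.

For a fixed output, each factor depends on the signal only within its episode. It changes by a factor of at most $e^{\lambda\Delta}$ when each of these signal values moves by at most $\Delta$. For a completed episode, this follows from Theorem 3 of Le Ny and Hirche (2019) and the Laplace mechanism. For an unfinished one, it follows by shifting the threshold by $\Delta$. We use no other property of their sampler.

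**Theorem 13.** Assume the Gaussian model with any initial state. Let $\omega(q)>2\alpha>0$, and let $B=\lfloor T/q\rfloor$ exceed a sufficiently large absolute constant. Run the sampler of Le Ny and Hirche with any parameters, and let $\hat x$ be any causal function of its outputs. Suppose that, with probability at least $2/3$, it releases at most $\bar n$ samples over $T$ periods and $\max_{k<T}\|\hat x_k-x_k\|\le\alpha$. Then the bound (1) for $\bar n$ samples satisfies

$$\rho\,\bar n\lambda\ge c\,\frac\rho\alpha\,B\ln B .$$

**Proof.** Use the representation of Lemma 9. Consider the estimates that would be produced on block $b$ if no sample were released there. They are determined by the seed, $x^\circ$ and $(\chi_i,h^i)_{i<b}$. Let $Z_b$ be the indicator that block $b$ is active and that these estimates have error greater than $\alpha$ somewhere on it. Given the variables just listed, $Z_b=1$ with probability at least $1/40$. By the Azuma–Hoeffding inequality, $\sum_{b<B}Z_b\ge B/80$ with probability at least $5/6$ when $B$ is large.

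With probability at least $1/2$, this happens together with the event in the hypothesis. Every block with $Z_b=1$ then contains a release, so $\bar n\ge B/80$. Put $\ell=160\bar n/B\ge2$. On the same event, at most $B/160$ blocks contain more than $\ell$ releases.

Let $S_b$ be the event that block $b$ is active, contains at most $\ell$ releases, and the error is at most $\alpha$ from time $0$ through its end. The preceding counts show that

$$\sum_{b<B}\mathbb P(S_b)\ge B/320 .$$

Let $E_b$ be the event that the error first exceeds $\alpha$ in block $b$. Take a signal and an output sequence through block $b$ that realize $S_b$, and reverse $\chi_b$. This operation preserves the law of the signal. Through the end of block $b$, it changes the signal only in that block, and by at most $96\alpha$. Since $H_b>\alpha$, the same outputs and the new signal realize $E_b$. At most $\ell+1$ episodes meet the block, so

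$$\mathbb P(E_b)\ge e^{-96\alpha\lambda(\ell+1)}\,\mathbb P(S_b).$$

The events $E_b$ are disjoint. Summing over $b$ gives $96\alpha\lambda(\ell+1)\ge\ln(B/320)$. The result follows from $\ell+1\le240\bar n/B$. $\square$

For the scalar random walk with $A=W=1$, we have $\omega(q)\asymp\sqrt q$ for $q\ge2$. Let $1\le\alpha\le c\sqrt T$. By Theorem 13, any tuning of the earlier sampler that reaches accuracy $\alpha$ has a bound (1) of at least

$$c\,\frac{\rho T}{\alpha^3}\ln\frac T{\alpha^2}.$$

By Theorem 7 and Remark 8 with $m\asymp\alpha^2$, the multiscale sampler reaches the same accuracy with $\epsilon=C\rho T/\alpha^3$. When also $\alpha\ge\rho$, (14) shows that no causal mechanism improves on this by more than a constant factor.

The factor $n^6$ in (3) has not been optimized. Theorem 3 holds for arbitrary signals, but near-optimality is established here only for Gaussian noise.
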